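# A Complexity Trichotomy for the Multistage Facility Location Problem on Subgraph-Closed Classes of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which networks the multistage facility location problem stays tractable when the number of stages is part of the input and transportation costs are shortest-path distances. We answer this for every class of connected graphs that is closed under taking connected subgraphs. Unless P = NP, the problem is polynomially solvable exactly when all but finitely many graphs of the class are paths or cycles. It is strongly NP-hard if the class contains all stars, or all paths with one extra leaf at the middle node. In every remaining case it is NP-hard, but has a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme. In particular, unless P = NP, the known polynomial solvability on paths does not survive the addition of a single leaf.

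**Keywords:** Multistage facility location problem · Tree-like network · NP-hardness · Dynamic programming · Approximation scheme

## 1 Introduction

In a multistage facility location problem, a product passes through one facility of each of $k$ types, in a prescribed order, before it reaches a consumer. Grain, for instance, goes from an elevator to a mill and then to a bakery. The facilities must be placed so that the total cost of opening and transportation is least. On general networks this is NP-hard already for $k=1$. A survey is given in [13].

Earlier work falls into two groups.

1. *Approximation in general metrics.* For arbitrary $k$, ratio 3 is obtained by linear programming in [1], and ratio 3.27 by a combinatorial algorithm in [3].

2. *Exact algorithms on special networks.* Ageev [2] gave a criterion of polynomial solvability for the one-stage problem, which is polynomial on graphs of bounded treewidth. On a path with $n$ nodes and $m_r$ sites of stage $r$, Gimadi [9, 10] solved the $k$-stage problem in time $O(n^3\sum_r m_r)$, which is polynomial in $k$. On a tree with at most $m$ sites per stage, Gimadi and Kurochkin [11] obtained time $O(nm^3)$ for two stages, and Gimadi and Shevyakov [12] obtained $O(nm^6)$ for three. The last paper leaves open the complexity on trees for an arbitrary number of stages.

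Thus additional stages are harmless on a path, while on a tree they raise the exponent of the known algorithms. This suggests a question that we have not found in the literature: *how far may a network depart from a path before the number of stages becomes an obstacle?*

We answer it for all classes of networks closed under connected subgraphs, with $k$ part of the input. One leaf attached to the middle of a path makes the problem strongly NP-hard, and so the question of [12] has a negative answer unless P = NP. One leaf attached next to the end of a path makes the problem NP-hard, but only weakly. More generally, if a path carries graphs of bounded size at its two ends, we give a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme (FPTAS). Together with a simple reduction for stars, these results yield the complete classification.

Several ideas are borrowed. We use the standard formulation as a concave-cost flow, and our algorithm extends the planar send-and-split method of Erickson, Monma and Veinott [7]. In that method the supplies on the boundary are given, whereas ours have to be chosen. We handle this by keeping states at both ends of an interval, as in the intersection of a context-free and a regular language [6]. The quadratic expression in our weak hardness proof is a half-product [5], and the use of a siding to reorder traffic is familiar from sorting with stacks [14]. Related hardness results for flows on grids [4] rely on capacities or on demands at intermediate stages, and we use neither.

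## 2 The Formulation and Definitions

Let $G=(N,E)$ be a connected simple graph with $n$ nodes and nonnegative integer edge lengths, and let $c_{uv}$ be the distance between $u$ and $v$. For each stage $r=1,\dots,k$ we are given a nonempty set $M_r\subseteq N$ of *sites*, with integer opening costs $g_i^r\ge0$ for $i\in M_r$. A site of cost zero is *free*, and any other site is *paid*. Each node $j$ has an integer demand $b_j\ge0$. Nodes with $b_j>0$ are *clients*, and $B=\sum_j b_j\ge1$.

A *route* of client $j$ is a sequence $\pi_j^0=j,\pi_j^1,\dots,\pi_j^k$ with $\pi_j^r\in M_r$ for $r\ge1$. Routes are thus read from the consumer, against the movement of the product. A *solution* $\pi$ gives a route to every client. It opens at stage $r$ the set $I^r(\pi)$ of all sites $\pi_j^r$. The problem is

$$\sum_{r=1}^k\ \sum_{i\in I^r(\pi)}g_i^r+\sum_{j:\,b_j>0}b_j\sum_{r=1}^k c_{\pi_j^{r-1}\pi_j^r}\ \to\ \min .$$

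We denote the optimum by $F^*$. For $k=3$ and a tree $G$ this is the problem of [12]. Throughout this paper, $k$ is part of the input.

We need the following graphs.

- The *star* $K_{1,s}$ has a centre and $s$ leaves.
- The *siding* $T_s$ is a path of $2s$ edges with one additional leaf attached to its middle node.
- The *fork* $Y_s$ is a path of $s$ edges with two additional leaves attached to one of its end nodes.
- An *$s$-dumbbell* is a connected graph whose nodes can be partitioned into nonempty sets $L,P,R$ with the following properties. The sets $L$ and $R$ have at most $s$ nodes each, and $P$ induces a path $p_1,\dots,p_\ell$ with $\ell\ge2$. Exactly two edges join different parts: one from $L$ to $p_1$ and one from $p_\ell$ to $R$.

The partition of a dumbbell can be found by trying all pairs of edges. A class of connected graphs is *closed* if it contains every connected subgraph of each of its members.

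**Remark 1.** For bounded $n$ the problem is polynomially solvable. Indeed, at each stage there are at most $n^n$ assignments of clients to sites, and a solution is a path through $k$ layers of such assignments, with additive cost.

## 3 Main Statements

**Lemma 1.** *Let $s\ge2$, and let $G$ be a connected graph with no subgraph $K_{1,s}$ or $T_s$. Then $G$ has at most $s^{4s}$ nodes, or is a cycle, or is an $s^s$-dumbbell. If $G$ also has no subgraph $Y_s$, then it has at most $s^{4s}$ nodes, or is a cycle, or is a path.*

*Proof.* In this proof distances count edges. All degrees are below $s$, so a ball of radius $\rho$ has at most $s^\rho$ nodes. Let $v_0,\dots,v_d$ be a shortest path whose length $d$ is the diameter of $G$. If $d<4s$, we are done.

Otherwise let $P=\{v_s,\dots,v_{d-s}\}$, a set of at least $2s+1$ nodes. A shortest path has no chords, so a third neighbour of a node of $P$ would give a subgraph $T_s$. Hence all nodes of $P$ have degree two, and every component of $G-P$ contains $v_{s-1}$ or $v_{d-s+1}$.

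Suppose these two nodes lie in one component. A shortest path between them in $G-P$ forms with $P$ a chordless cycle of more than $2s+1$ nodes. An outside neighbour of this cycle would give $T_s$, so $G$ is the cycle.

Suppose instead that there are two components, $L\ni v_0$ and $R\ni v_d$. Every path from $u\in L$ to $v_d$ passes through $v_s$, so $\operatorname{dist}(u,v_s)+(d-s)\le d$. Thus $|L|\le s^s$, and likewise $|R|\le s^s$. So $G$ is an $s^s$-dumbbell.

If this dumbbell is not a path, it has a node $u$ of degree at least three, say in $L$. A shortest path from $u$ to $v_{d-s}$ has more than $s$ edges and contains only one neighbour of $u$. Two other neighbours of $u$ complete a subgraph $Y_s$. ∎

The main result is the following classification.

**Theorem 1.** *Consider the multistage problem on a closed class $\mathcal G$ of connected graphs.*

*(a) If $\mathcal G$ contains all stars or all sidings, the problem is strongly NP-hard, and it has no FPTAS unless P = NP.*

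*(b) If $\mathcal G$ omits some star and some siding but contains all forks, the problem is NP-hard, and it has a pseudo-polynomial algorithm and an FPTAS.*

*(c) Otherwise all but finitely many graphs of $\mathcal G$ are paths or cycles, and the problem is polynomially solvable.*

It rests on three statements, which are proved in Sections 4–6.

**Theorem 2.** *The problem is strongly NP-hard on sidings and on stars, even if all demands are 0 or 1. On sidings one may also require that all opening costs are 0 or 1 and that all edges but one have unit length.*

**Theorem 3.** *The problem is NP-hard on forks.*

**Theorem 4.** *On $s$-dumbbells an optimal solution can be found in time $(sB)^{O(s)}$. For $0<\varepsilon\le1$, a solution of cost at most $(1+\varepsilon)F^*$ can be found in time $(snk\varepsilon^{-1}\log 2B)^{O(s)}$. Both bounds omit a factor polynomial in the input length.*

*Proof of Theorem 1.* Part (a) follows from Theorem 2. The optimum in those hard instances is a polynomially bounded integer, so an FPTAS would compute it exactly.

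Each of the sequences $K_{1,s}$, $T_s$, $Y_s$ increases under inclusion. Hence, outside case (a), there is an $s\ge 2$ such that no graph of $\mathcal G$ contains $K_{1,s}$ or $T_s$. In case (c) we may also exclude $Y_s$. Now apply Lemma 1. Graphs of bounded size are handled by Remark 1, paths and cycles by Corollary 1 in Section 5, and dumbbells by Theorem 4. The hardness in (b) is Theorem 3. ∎

## 4 The Hard Networks

We reduce from the NP-complete problems Vertex Cover and Subset Sum [8]. For a graph $\Gamma$ with at least one edge, $\tau(\Gamma)$ denotes the least size of a vertex cover.

### 4.1 Proof of Theorem 2 for Sidings

The sites will move along the path, from stage to stage, like slots on a conveyor belt. The leaf will allow a route to step off the belt and return to a different slot.

Number the vertices and edges of $\Gamma$ together by $0,\dots,\nu-1$, and call these numbers *slots*. The path consists of the integers $-4\nu,\dots,4\nu$, joined by unit edges. The leaf $z$ is attached to node $0$ by an edge of length $h=2\nu$.

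List all pairs $(e_1,u_1),\dots,(e_J,u_J)$ consisting of an edge of $\Gamma$ and one of its endpoints. Put $\alpha_0=0$, $\alpha_{2j-1}=e_j$, $\alpha_{2j}=u_j$ and $k=4hJ+1$. Choose integers $\delta_0,\dots,\delta_k\in[0,4\nu]$ with

$$|\delta_r-\delta_{r-1}|=1\quad(1\le r\le k),\qquad \delta_{2hi}=4\alpha_i\quad(0\le i\le 2J).$$

This is possible because $|4\alpha_i-4\alpha_{i-1}|$ is even and less than $2h$. At stage $r$, slot $\alpha$ occupies the node $4\alpha-\delta_r$. The sites and clients are as follows.

- At stages $1,\dots,k-1$ all slots are free sites.
- The leaf $z$ is a free site at the stages $r$ with $2h(2j-1)<r<4hj$, for $j=1,\dots,J$.
- At stage $k$ only the vertex slots are sites, and each costs 1.
- For each edge $e$ there is a client of demand 1 at the node $4e$, which is slot $e$ at stage 0.

Cut a route at all stages where it is in a slot. A piece that avoids $z$ is a single step. Its length is 1 if it keeps its slot, and at least 3 otherwise.

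A piece through $z$ runs from a path node $x_1$ at stage $r_1$ to a path node $x_2$ at stage $r_2$, where $2h(2j-1)\le r_1<r_2\le4hj$ for some $j$. Its length is

$$|x_1|+2h+|x_2|\ \ge\ r_2-r_1.$$

Equality holds exactly when $r_1=2h(2j-1)$, $r_2=4hj$ and $x_1=x_2=0$. In that case the piece leads from slot $e_j$ to slot $u_j$.

Therefore every route has length at least $k$. A route of client $e$ of length exactly $k$ ends in the slot of an endpoint of $e$, and both endpoints can be reached in this way. A minimum vertex cover thus gives a solution of cost $k|E(\Gamma)|+\tau(\Gamma)$.

Conversely, given a solution, take the vertices opened at stage $k$, and add one endpoint of each edge whose route has length at least $k+1$. This is a vertex cover, and its size is at most the cost minus $k|E(\Gamma)|$. Hence $F^*=k|E(\Gamma)|+\tau(\Gamma)$. ∎

### 4.2 Proof of Theorem 2 for Stars

Let $\Gamma$ have vertices $1,\dots,\nu$, and put $k=\nu$. The centre of the star is neither a site nor a client.

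For each vertex $a$ there is a leaf $w_a$ at distance $\nu+1-a$ from the centre. It is a site of cost 1 at stage $a$ and a free site at all later stages.

For each edge $e=\{i,j\}$ with $i<j$ there is a leaf $x_e$ at distance $\nu$, with demand 1. It is a site at stages $1,\dots,j-1$, and it is free except at stage $i$, where it costs $j-i$.

The *own cost* of $e$ is the length of its route plus the opening cost paid at $x_e$. Put $\beta_e=2\nu+1-i$. Let $r\le j$ be the first stage at which the route is not at $x_e$. If the route then moves to another leaf $x_{e'}$, its length exceeds $3\nu>\beta_e$, because it must end at some $w_a$. Otherwise it moves to a leaf $w_a$ with $a\le r$, and there are two cases.

- If $r\le i$, the own cost is at least $2\nu+1-a\ge\beta_e$. Equality requires $a=r=i$.
- If $r>i$, the own cost is at least $2\nu+1-a+(j-i)\ge\beta_e$. Equality requires $a=r=j$.

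In both cases $\beta_e$ is attained by moving to $w_r$ at stage $r=i$ or $r=j$, respectively, and staying there. A minimum vertex cover therefore gives cost $\sum_e\beta_e+\tau(\Gamma)$.

Conversely, take the vertices $a$ whose paid facility at $w_a$ is open, and add one endpoint of each edge whose own cost exceeds $\beta_e$. This is a vertex cover of size at most the cost minus $\sum_e\beta_e$. Hence $F^*=\sum_e\beta_e+\tau(\Gamma)$. ∎

### 4.3 Proof of Theorem 3

Let $a_1,\dots,a_\nu$ be positive integers with sum $A$, and let $1\le K\le A$. Write $a(S)=\sum_{i\in S}a_i$. We must decide whether $a(S)=K$ for some $S$.

In the construction, a heavy client can pick up the $i$-th light client by making a detour of length $2a_i$. All clients picked up earlier make this detour too, and this produces the term $a(S)^2$ in the cost.

*The instance.* Put

$$W=(2\nu+2)A,\qquad H=2(W+K),\qquad C=2HA.$$

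Note that $H>2A$. The path of the fork lies on the real half-line, with nodes $o=0$, $z_i=a_i$ and $v_i=2iH$ for $i=1,\dots,\nu$. Equal numbers $a_i$ give the same node. The two leaves $x$ and $y$ are attached to $o$ by edges of length $H$. The *heavy client* is at $x$ and has demand $W$. *Client $i$* is at $v_i$ and has demand $a_i$.

There are $k=5\nu-1$ stages. They are grouped into rounds $i=1,\dots,\nu$ of five stages each, except that the last round has no fifth stage. The next table lists the sites of round $i$, together with a *potential* $\psi$ used in the analysis.

| Stage | Sites other than the $v_j$, with potentials | Sites $v_j$, of potential 0 |
|---|---|---|
| $5i-4$ | $x$: $(2i-1)H$; $\ o$: $(2i-1)H$ | $j\ge i$ |
| $5i-3$ | $x$: $(2i-1)H$; $\ y$: $2iH$ | $j\ge i$ |
| $5i-2$ | $x$: $(2i-1)H$; $\ z_i$: $2iH-a_i$; $\ y$: $2iH$ | $j>i$ |
| $5i-1$ | $o$: $2iH$; $\ y$: $2iH$ | $j>i$ |
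| $5i$ | $x$: $(2i+1)H$; $\ y$: $2iH$ | $j>i$ |

At stage $5i-2$ the site $x$ costs $C$ and the site $z_i$ costs $C+a_i^2$. All other sites are free. The potentials at stage 0 are given by the last row with $i=0$.

*Slacks.* The *slack* of a step from $u$ at stage $r-1$ to $v$ at stage $r$ is $c_{uv}+\psi_{r-1}(u)-\psi_r(v)$. Both sites of stage $k$ have potential $2\nu H$. So the length of a route of client $u$ is the constant $2\nu H-\psi_0(u)$ plus the total slack of the route. It therefore suffices to minimize the *reduced cost*, which is the opening cost plus the demand-weighted total slack.

The steps that involve no node $v_j$ have the following slacks.

| Step into stage | Slack $0$ | Slack $2a_i$ | Slack at least $H$ |
|---|---|---|---|
| $5i-4$ | $x\to x,\ y\to o$ | | $x\to o,\ y\to x$ |
| $5i-3$ | $x\to x,\ o\to y$ | | $x\to y,\ o\to x$ |
| $5i-2$ | $x\to x,\ y\to y$ | $x\to z_i$ | $x\to y,\ y\to x,\ y\to z_i$ |
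| $5i-1$ | $x\to o,\ z_i\to o,\ y\to y$ | | $x\to y,\ z_i\to y,\ y\to o$ |
| $5i$ | $o\to x,\ y\to y$ | | $o\to y,\ y\to x$ |

Staying at $v_j$ has slack 0, and any other step into $v_j$ has slack at least $H$. In round $i$ a step can start at $v_j$ only if $j\ge i$, and in the last two steps of the round only if $j>i$. Such a step has slack at least $H$ if it goes to $x$ or $o$. Its slack is $(2j-2i+1)H$ if it goes to $y$, and $2(j-i)H$ if it goes to $z_i$.

All slacks are thus nonnegative. Call a step *cheap* if its slack is less than $H$. The cheap steps form:

- the *main line*, which in round $i$ visits $x,\ x,\ (x\text{ or }z_i),\ o,\ x$;
- the *side line*, which in each round visits $o,y,y,y,y$ with zero slack;
- the steps $v_j\to v_j$, and the steps $v_i\to z_i$, which enter the main line.

*One paid facility per round.* Suppose that the available facilities are all the free ones, $z_i$ at stage $5i-2$ for $i\in S$, and $x$ at stage $5i-2$ for $i\notin S$. The least slack of each client is then as follows.

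- The heavy client follows the main line, with slack $2a(S)$.
- A client $i\in S$ enters the main line at $z_i$, with slack $2\sum_{j\in S,\,j>i}a_j$.
- A client $i\notin S$ has no route consisting of cheap steps. It attains slack exactly $H$ by moving from $v_i$ to $y$ at stage $5i-2$ and following the side line.

The first two routes are optimal because their slack is at most $2A<H$, and any other route of these clients has a step that is not cheap. Since $H=2W+2K$, the least reduced cost is

$$\begin{aligned}\Phi(S)&=\nu C+\sum_{i\in S}a_i^2+2W\,a(S)+2\sum_{\substack{i,j\in S\\ i<j}}a_ia_j+H\,(A-a(S))\\&=\Phi_0+(a(S)-K)^2,\qquad\text{where }\ \Phi_0=\nu C+HA-K^2.\end{aligned}$$

So a set $S$ with $a(S)=K$ gives a solution of reduced cost $\Phi_0$.

Conversely, take a solution of reduced cost at most $\Phi_0$. Since $WH=(\nu+1)C>\Phi_0$, the heavy client makes only cheap steps. Hence a paid facility is open in every round. Since $(\nu+1)C>\Phi_0$, exactly one is open in every round. The reduced cost is therefore at least $\Phi(S)$ for the corresponding set $S$, and this forces $a(S)=K$. ∎

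## 5 Description of the Algorithm

### 5.1 The Layered Network

The directed network $D$ has nodes $(v,r)$ for $v\in N$ and $0\le r\le k$, and a sink $t$. The node $(j,0)$ has supply $b_j$, and all other supplies are zero. Each arc $a$ has a cost function $f_a$, as follows.

- Each edge $uv$ gives two opposite *horizontal* arcs between $(u,r)$ and $(v,r)$, for every $r$. For $r<k$ the cost per unit of flow is the length of the edge. For $r=k$ it is zero.
- Each site $v\in M_r$ gives a *vertical* arc from $(v,r-1)$ to $(v,r)$. It costs $g_v^r$ if its flow is positive, and nothing otherwise.
- One arc of zero cost leads from $(p_1,k)$ to $t$. If $G$ is not a dumbbell, $p_1$ is an arbitrary node.

All the functions $f_a$ are concave and subadditive.

Let $\varphi$ assign nonnegative values to the arcs. The *excess* of a node is its supply plus its inflow minus its outflow. We call $\varphi$ a *plan* if every node other than $t$ has excess at most zero. Its cost is $\sum_af_a(\varphi_a)$. A plan is *tree-like* if its positive arcs lie in a tree directed towards $t$.

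**Lemma 2.** *(i) A plan can be converted in polynomial time into a solution of no greater cost.*

*(ii) Some tree-like plan of cost at most $F^*$ has zero excess outside $t$ and takes its values in $\Lambda_0=\{0,\dots,B\}$.*

*(iii) For $0<\varepsilon\le1$ one can list a set $\Lambda_\varepsilon$ of $O(nk\varepsilon^{-1}\log2B)$ nonnegative integers, including 0, such that some tree-like plan with values in $\Lambda_\varepsilon$ costs at most $(1+\varepsilon)F^*$.*

*Proof.* (i) Decompose the plan into paths and cycles. Only at $t$ can inflow exceed outflow, so at least $b_j$ units travel from $(j,0)$ to $t$. Give client $j$ the route formed by the vertical arcs of a shortest path from $(j,0)$ to $t$ that uses only positive arcs. The vertical arcs of the plan pay for the opened facilities, and its horizontal arcs pay for the transportation.

(ii) Delete the vertical arcs that an optimal solution does not use. Send all supplies along a shortest-path tree directed towards $t$.

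(iii) Let $V$ be the number of nodes of $D$, and put $\eta=1+\varepsilon/(2V)$. Let $\beta$ be the least integer with $2^{\beta-1}\ge2V/\varepsilon$. Let $\Lambda_\varepsilon$ consist of the numbers $\lambda2^e\le2B$ with integers $0\le\lambda\le2^\beta$ and $e\ge0$. Any integer $\xi\ge0$ with $\eta\xi\le2B$ can be rounded up to an element of $\Lambda_\varepsilon$ that is at most $\eta\xi$.

Process the tree of (ii) from the leaves. Give the arc leaving each node the rounded sum of the node's supply and its new inflow. By induction, every value grows by a factor of at most $\eta^V\le1+\varepsilon\le2$. So each rounding is possible, and the result is the required plan. ∎

We use the following theorem of [7]. *In an uncapacitated planar network with nonnegative concave arc costs vanishing at zero, a minimum-cost flow can be found in polynomial time, provided that all sources and sinks lie on the boundaries of a fixed number of faces.*

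If $G$ is a path or a cycle, draw the layers of $D$ on concentric circles. All supplies then lie on one face, and $t$ is the only sink. With Lemma 2(i) and (ii) this gives the next statement, which for paths is due to Gimadi [9, 10].

**Corollary 1.** *The problem is polynomially solvable on paths and cycles.*

### 5.2 Ports and Moves

From now on $G$ is an $s$-dumbbell, and $\Lambda$ is a finite set of nonnegative integers containing 0. The network $D$ need not be planar, but its middle part is.

The *grid* is the undirected rectangular grid on the nodes $(p_i,r)$, together with the leaf $t$ attached to $(p_1,k)$. Arcs of $D$ between two grid nodes are *inner*, and the other arcs are *outer*.

Attach $Q=2(k+1)+\ell$ further leaves, called *ports*, around the boundary of the grid. In order, these are:

- the left ports, at $(p_1,k),\dots,(p_1,0)$;
- the bottom ports, at $(p_1,0),\dots,(p_\ell,0)$;
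- the right ports, at $(p_\ell,0),\dots,(p_\ell,k)$.

Let $u_i$ be the grid node carrying port $i$. The leaves $t,1,\dots,Q$ lie on the outer face in this cyclic order, and all degrees are at most four.

A *move* at the left port of layer $r$ assigns values from $\Lambda$ to all arcs with an end in $L\times\{r\}$. We require that each node of $L\times\{r\}$ has excess at most zero and at most one positive outgoing arc. A move has four attributes.

- Its *inflow* $\sigma$ is the net flow from $L\times\{r\}$ to $(p_1,r)$. It may be negative.
- Its *entry state* is the list of values on the vertical arcs leaving $L\times\{r\}$.
- Its *exit state* is the list of values on the vertical arcs entering $L\times\{r\}$.
- Its *cost* is the cost of its horizontal arcs and of the vertical arcs leaving $L\times\{r\}$.

Moves at the right ports are defined in the same way from $R$ and $p_\ell$, with entry and exit interchanged. The bottom port at $(p_i,0)$ has a single move, with inflow $b_{p_i}$, zero cost and empty states. Each port has at most $((s+1)|\Lambda|)^{2s+1}$ moves, and at most $|\Lambda|^s$ states of either kind.

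A *run* on an interval $[i,j]$ of ports chooses one move at each port, so that every exit state equals the next entry state. A run on $[1,Q]$ starts and ends in the empty state $\varnothing$. It assigns consistent values to all outer arcs, and the costs of its moves count each of these arcs once.

### 5.3 The Recurrences

Let $\Omega$ be the set of all sums of two numbers from $\pm(\Lambda\cup\{b_j: j\in N\})$. For adjacent grid nodes $u,u'$ and $w\in\Omega$, put

$$d(u,u',w)=\begin{cases}f_{(u,u')}(w),&w>0,\\ 0,&w=0,\\ f_{(u',u)}(-w),&w<0,\end{cases}$$

where a missing arc has infinite cost.

We use a table $F_{ij}(\mu,\mu',u,w)$. Here $[i,j]$ is an interval of ports, $\mu$ is an entry state of port $i$, $\mu'$ is an exit state of port $j$, $u$ is a grid node and $w\in\Omega$. Each entry is the least value that can be derived by the following rules, and is $\infty$ if none can.

**(R1)** If a move at port $i$ has states $\mu,\mu'$, inflow $\sigma$ and cost $\kappa$, then
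$$F_{ii}(\mu,\mu',u_i,\sigma)\le\kappa.$$

**(R2)** If $i\le l<j$ and $w_1+w_2\le w$, then
$$F_{ij}(\mu,\mu'',u,w)\le F_{il}(\mu,\mu',u,w_1)+F_{l+1,j}(\mu',\mu'',u,w_2).$$

**(R3)** If $u,u'$ are adjacent and $w\le w'$, then
$$F_{ij}(\mu,\mu',u',w')\le F_{ij}(\mu,\mu',u,w)+d(u,u',w').$$

Put $F_\Lambda=\min_{w\in\Omega}F_{1Q}(\varnothing,\varnothing,t,w)$.

**Lemma 3.** *If $F_\Lambda$ is finite, its derivation yields a plan of cost at most $F_\Lambda$.*

*Proof.* We show that a derivation of $F_{ij}(\mu,\mu',u,w)$ yields a run on $[i,j]$ from $\mu$ to $\mu'$ and nonnegative values on the inner arcs, with two properties. First, their total cost is at most the derived value. Second, if the inflows of the run are regarded as the only supplies of the grid, then $u$ has excess at most $w$ and every other grid node has excess at most zero.

For (R1), take the move and put zero on all inner arcs. For (R2), concatenate the runs and add the arc values. The cost bound follows from subadditivity. For (R3), add $w'$ on the arc $(u,u')$ if $w'>0$, or add $-w'$ on the arc $(u',u)$ if $w'<0$. In all cases, including $w'=0$, the excess of $u$ becomes at most $w-w'\le0$, and that of $u'$ at most $w'$.

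For $[i,j]=[1,Q]$ and $u=t$, the run and the inner values together form a plan. ∎

**Lemma 4.** *$F_\Lambda$ is at most the cost of any tree-like plan with values in $\Lambda$.*

*Proof.* Such a plan $\varphi$ determines a run on $[1,Q]$. Its positive inner arcs form a forest in the grid. Extend this forest to a spanning tree of the grid, attach the ports, and root the tree at $t$.

For a grid node $v\ne t$, let $w(v)$ be the net flow from $v$ to its parent. For a port $v$, let $w(v)$ be the inflow of its move. At most one of two opposite arcs is positive, so $w(v)\in\pm(\Lambda\cup\{b_j:j\in N\})$. All positive inner arcs lie in the tree. The excess condition at a grid node $v\ne t$ therefore reads

$$\sum_{v'\text{ child of }v}w(v')\le w(v).\tag{1}$$

If the subtree of $v$ contains no port, then $w(v)\ge0$ by (1) and induction. Hence we may delete all such nodes without violating (1).

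The ports in the subtree of a remaining node $v$ form an interval. Indeed, suppose that $i<l<j$, and that the subtree contains ports $i$ and $j$ but not port $l$. Then the tree paths from $i$ to $j$ and from $l$ to $t$ are disjoint. Their ends alternate on the outer face, which is impossible in the plane.

Let $v\ne t$ have parent $u$ and interval $[i,j]$, and let $\mu,\mu'$ be the states of the run at the two ends of this interval. We claim that $F_{ij}(\mu,\mu',u,w(v))$ is at most the cost of $\varphi$ on the moves of $[i,j]$, on the subtree of $v$, and on the edge $vu$.

For a port, this is (R1). A grid node $v$ has at most three children, and their intervals partition $[i,j]$. Combine the children's entries from left to right by (R2). If there are three children, the intermediate value is the sum of the first two values $w(v')$, which lies in $\Omega$. By (1), the last combination may use $w=w(v)$. Now apply (R3) to the edge $vu$ with $w'=w(v)$. If there is only one child, (1) allows us to apply (R3) directly. Since $d(v,u,w(v))$ is the cost of $\varphi$ on this edge, the claim follows.

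The claim for $v=(p_1,k)$ proves the lemma. ∎

## 6 The Algorithm

**Algorithm $\mathcal A(\Lambda)$**

**Step $h$, $1\le h\le Q$.** Consider each interval $[i,j]$ of $h$ ports and each pair of states $\mu,\mu'$. Compute initial values of $F_{ij}(\mu,\mu',u,w)$ by (R1) if $h=1$, and by (R2) if $h>1$. Then apply (R3) exhaustively by Dijkstra's algorithm on the pairs $(u,w)$.

**Step $Q+1$.** Find $F_\Lambda$ and trace its derivation back. Construct the plan of Lemma 3, and convert it into a solution by Lemma 2(i).

*Proof of Theorem 4.* Rule (R2) refers only to shorter intervals, and the values $d$ in (R3) are nonnegative. So the algorithm computes the table correctly.

There are $O(Q^2)$ intervals, $O(nk)$ grid nodes and $O((|\Lambda|+n)^2)$ elements of $\Omega$. The numbers of states and moves at each port are $(s|\Lambda|)^{O(s)}$. A traced derivation contains $2Q-1$ applications of (R1) and (R2), each followed by a simple path in the graph of pairs $(u,w)$. The total time is therefore $(s|\Lambda|)^{O(s)}$ times a polynomial in the input length.

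By Lemmas 2(i), 3 and 4, the solution returned costs no more than any tree-like plan with values in $\Lambda$. For $\Lambda=\Lambda_0$ it is optimal, by Lemma 2(ii). For $\Lambda=\Lambda_\varepsilon$ it costs at most $(1+\varepsilon)F^*$, by Lemma 2(iii). ∎

## 7 Conclusion

For an unbounded number of stages, we have classified the multistage facility location problem on all closed classes of networks. Unless P = NP, paths and cycles are the only polynomial cases, apart from finitely many graphs. Branching confined to bounded neighbourhoods of the two ends of a path causes only weak NP-hardness and still permits an FPTAS. A branch in the middle of a long path, or a node of unbounded degree, makes the problem strongly NP-hard.

Our reductions use many stages and say nothing about fixed $k$. It would be interesting to know whether the problem on forks or sidings is fixed-parameter tractable in $k$. We also do not know whether the exponent in Theorem 4 must grow with $s$.
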